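# Near-minimax pointwise adaptation of Bayesian quantile smoothing splines on designs with gaps and clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The new Bayesian quantile smoothing spline (NBQSS) learns a scale parameter and one smoothing parameter, and it is used to predict at knots with few or no observations. We show that it can be inconsistent there even when its likelihood is correct. With the scaled Pareto prior and half of the $N$ observations on a regular grid, its posterior collapses to cubic polynomials on any interval holding $o(N^{1/5})$ observations. We then construct a design-dependent prior on the number and positions of the knots and on a local smoothing parameter. At all points simultaneously, observed or not, its posterior attains the pointwise minimax rate of the given design up to a factor of order $(\log N)^2$. This holds for the curve and its derivative, and for an unknown local Hölder exponent in $[\beta_*,2]$, where $\beta_*>1$ is fixed. The only design condition is that $\sum_i(x_i-\bar x)^2$ is bounded away from zero. The errors must be independent and regular at the target quantile, but need no moments. The prior uses a known bound on the curve, a compact range for the scale and a sufficiently large penalty constant.

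## 1. Introduction

Quantile regression (Koenker & Bassett, 1978) describes a response through its conditional quantiles. Consider the model
$$y_i=f_0(x_i)+\varepsilon_i,\qquad i=1,\dots,N,\tag{1}$$
where $x_i\in[0,1]$ are fixed, ties are allowed, and the errors are independent with $p$th quantile zero. Let $\rho_p(z)=z(p-1\{z<0\})$. Since Yu and Moyeed (2001), Bayesian analyses have mostly used the asymmetric Laplace (ALD) working likelihood
$$\sigma^N\exp\Big\{-\sigma\sum_{i=1}^N\rho_p(y_i-f(x_i))\Big\}.\tag{2}$$

Thompson et al. (2010) combined (2) with the cubic smoothing spline prior, keeping $\sigma$ fixed. The paper that introduced NBQSS, called the source paper below, made $\sigma$ random and gave conditions for posterior propriety. Its motivating data are bond yields, which are plentiful at short maturities and scarce at long ones. It therefore added unobserved knots to the model, and it left open how many to add and where. Behind that question lies a more basic one. Can one posterior use all the information that an irregular design carries about each point, without knowing how smooth the curve is?

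Existing Bayesian theory does not answer this. Consistency and rate results for (2), such as those of Sriram et al. (2013) and Syring and Martin (2023), concern finitely many parameters or a loss averaged over the design. Such a loss barely sees a sparse region. Hoffmann et al. (2015) and Castillo and Ročková (2021) proved adaptation in the supremum norm. The closest Bayesian work is Ročková and Rousseau (2024). They proved local adaptation for Gaussian noise and suitably regular designs, and showed that several hierarchical Gaussian priors do not adapt to varying smoothness.

More is known on the frequentist side. With Gaussian noise, the pointwise minimax risk for any design is governed by a modulus of continuity (Donoho, 1994), and adaptive estimators can be built one point at a time (Cai & Low, 2005). A correctly tuned smoothing spline is minimax among linear estimators over a Sobolev ball (Li, 1982). Gaïffas (2005) and Chichignoud and Lederer (2014) studied adaptive local estimators under degenerate design densities. Schmidt-Hieber and Zamolodtchikov (2024) showed that one global least squares fit can be locally optimal, for Lipschitz curves and designs with a doubling property. That property excludes gaps.

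We give two results. First, learning one smoothing parameter can make NBQSS inconsistent on a sparse interval, even for an infinitely differentiable curve and ALD errors. Second, a prior with random knots and a local smoothing parameter is pointwise minimax up to logarithms, adaptively over Hölder exponents in $[\beta_*,2]$. It needs a bounded curve, errors that are regular at the quantile, and a design that is not essentially a single point. It needs no design density, mesh ratio or doubling condition. To our knowledge, no posterior was previously known to have this property, even for Gaussian errors.

Several ingredients are borrowed. Locally varying smoothing parameters were proposed by Pintore et al. (2006) and Yue et al. (2012), among others. Our partitions are in the style of Whitney (1934), and they are nested with buffers as in adaptive mesh refinement (Berger & Colella, 1989). The proof uses the hole-filling device of Widman (1971). Like that of Schmidt-Hieber and Zamolodtchikov, it works by modifying a fit locally.

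Section 2 treats NBQSS. Section 3 gives the local minimax rate, the new prior and the main theorem. Section 4 contains examples and Section 5 comments. Proofs are in the appendices.

## 2. Bayesian quantile smoothing spline with one smoothing parameter

The NBQSS prior can be written as (Wahba, 1978)
$$f(x)=\theta_0+\theta_1x+\sqrt\delta\,X(x),\qquad \delta=\frac1{2\sigma\eta},\qquad \pi(d\theta,d\sigma,d\eta)=d\theta\,\frac{d\sigma}{\sigma}\,H(d\eta),\tag{3}$$
where $X$ is integrated Brownian motion and $H$ is a probability measure. On any finite set of knots, (3) gives the partially informative normal (PIN) prior. Hence adding unobserved knots does not change the posterior of the curve. The source paper proves propriety when there are at least three distinct knots, and recommends the scaled Pareto prior $H(d\eta)=c(c+\eta)^{-2}d\eta$.

Suppose $H$ is fixed and has unbounded support. Let $\eta_N$ be the largest power of two such that $\eta_N\le N^{1/5}$ and $H[\eta_N,2\eta_N]\ge1/N$. Then $\eta_N\to\infty$, and $\eta_N\asymp N^{1/5}$ for the scaled Pareto prior.

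**Theorem 2.1.** *Let $f_0\in W_2^2[0,1]$ be fixed and let the errors be i.i.d. $\mathrm{ALD}(0,\sigma_0,p)$. Suppose the design contains the points $i/N$, $1\le i\le N/2$. Let $G\subset[0,1]$ be a fixed open interval containing $n_N=o(\eta_N)$ design points. Under (2) and (3), for every $\epsilon>0$,*
$$\Pi\Big(\inf_{\deg P\le3}\ \sup_{x\in G}|f(x)-P(x)|>\epsilon\ \Big|\ y\Big)\to0\quad\text{in probability}.$$
*In particular, the posterior is inconsistent on $G$ unless $f_0$ is a polynomial of degree at most three there.*

The number $n_N$ may tend to infinity. The dense region then selects so much smoothing that the observations in $G$ can no longer bend the curve.

## 3. Smoothing spline with random unobserved knots

### 3.1. The local minimax rate

Fix $A\ge1$, $B>0$ and $\beta_*\in(1,2)$. For an interval $G$ and $\beta\in(1,2]$, write $f\in\mathcal H_\beta(G)$ if $f$ is differentiable on $G$ and
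$$|f'(s)-f'(t)|\le A|s-t|^{\beta-1},\qquad s,t\in G.$$

The information about the slope near $x$ is measured by
$$M(x,s)=\min_{c\in\mathbb R}\sum_{i:\,|x_i-x|<s}(x_i-c)^2 .$$
This is nondecreasing and left-continuous in $s$. Define
$$h_\beta(x)=\max\{s\in(0,1]:s^{2\beta-2}M(x,s)\le1\},\qquad a_\beta=h_\beta^{\beta},\qquad b_\beta=h_\beta^{\beta-1}.\tag{4}$$
Let $n_\beta(x)$ and $c_\beta(x)$ be the number and the mean of the design points with $|x_i-x|<h_\beta(x)/2$. Put
$$r_\beta(x)=\min\big\{a_\beta(x),\ n_\beta(x)^{-1/2}+b_\beta(x)\,|x-c_\beta(x)|\big\}.\tag{5}$$
If $n_\beta(x)=0$, set $c_\beta(x)=x$ and $r_\beta(x)=a_\beta(x)$. The second term in (5) records the gain from a nearby cluster of observations.

**Theorem 3.1.** *Let the errors be i.i.d. $\mathrm{ALD}(0,\sigma_0,p)$. There is $c>0$, depending only on $p$, $\sigma_0$ and $B$, such that for every design, $\beta\in(1,2]$, $x\in[0,1]$ and estimator $T$,*
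$$\sup_{f_0\in\mathcal H_\beta([0,1]),\ |f_0|\le B}P_{f_0}\{|T-f_0(x)|\ge c\,r_\beta(x)\}\ge\frac14 .$$
*The same holds with $f_0'(x)$ and $b_\beta(x)$ in place of $f_0(x)$ and $r_\beta(x)$.*

This standard two-point bound is our benchmark. It applies to estimators that know $\beta$ and are built for the single point $x$.

### 3.2. Prior specification

Let $\mathcal P_\beta$ be the partition of $[0,1]$ into the maximal dyadic intervals $I$ with $|I|\le\inf_Ih_\beta/10$. We call them cells and take them half-open, except for the last. Define a local variance and a distance by
$$\delta_\beta(x)=h_\beta(x)^{2\beta-3},\qquad d_\beta(s,t)=\Big|\int_s^t\frac{dx}{h_\beta(x)}\Big|.$$
For $\beta=3/2$ the variance is constant, as in (3).

Let $\kappa\ge1$ be a tuning constant, and set
$$\lambda=\log N,\qquad J=\lceil\lambda\rceil,\qquad D=\kappa\lambda,\qquad \beta_j=2-j(2-\beta_*)/J .$$
We write $\mathcal P_j,\delta_j,d_j$ for the objects with $\beta=\beta_j$, $0\le j\le J$. The partitions become finer as $j$ increases.

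A *refinement* is a sequence $\Omega=(\Omega_0,\dots,\Omega_J)$ with $\Omega_0=[0,1]$ such that, for $0\le j<J$,

- $\Omega_{j+1}$ is a possibly empty union of cells of $\mathcal P_j$;
- $\Omega_j$ contains every $t$ with $d_j(t,\Omega_{j+1})<D$.

Put $\Omega_{J+1}=\emptyset$. Points of $\Omega_j\setminus\Omega_{j+1}$ have *level* $j$. There we use the cells of $\mathcal P_j$ and set $\delta_\Omega=\delta_j$. The endpoints of these cells are the knots, and they need not be design points. The size of the refinement is
$$|\Omega|=\sum_{j<J}\#\{I\in\mathcal P_j:I\subset\Omega_{j+1}\}.$$

Let $\mathcal S_\Omega$ be the space of $C^1$ functions that are cubic between these knots. Define $\mathrm{PIN}_\Omega$ on $\mathcal S_\Omega$ as follows. The pair $(f(0),f'(0))$ has Lebesgue measure. Independently, the piecewise linear function $f''$ has the Gaussian probability density proportional to
$$\exp\Big\{-\frac12\int_0^1\frac{f''(x)^2}{\delta_\Omega(x)}\,dx\Big\}.$$
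Our prior is
$$\Pi(\Omega,df)\propto N^{-\kappa|\Omega|}\exp\Big\{-\sum_{i=1}^N(|f(x_i)|-B)_+^2\Big\}\,\mathrm{PIN}_\Omega(df).\tag{6}$$
The exponential factor equals one whenever $|f|\le B$. Independently, $\sigma$ has any proper prior on $[1/A,A]$, for example the truncated invariant prior.

### 3.3. Posterior contraction

Let $F_i$ be the distribution function of $\varepsilon_i$.

**Condition A.** $\sum_{i=1}^N(x_i-\bar x)^2\ge1/A$.

**Condition B.** For every $i$, $|F_i(t)-p|\le A|t|$ for all $t$, and $|F_i(t)-p|\ge|t|/A$ for $|t|\le1/A$.

**Condition C.** $|f_0|\le B$.

The sum in Condition A is not divided by $N$, so two points at a fixed distance suffice. Condition B permits heteroscedastic and Cauchy errors.

**Theorem 3.2.** *There are constants $\kappa_0$, $N_0$ and $C$, depending only on $p$, $A$, $B$ and $\beta_*$, with the following property. Let $N\ge N_0$ and $\kappa_0\le\kappa\le\log N$, and suppose Conditions A–C hold. Then the posterior under (2) and (6) is proper. With probability at least $1-1/N$, it gives mass at least $1-1/N$ to the curves $f$ such that*
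$$|f(x)-f_0(x)|\le C\kappa(\log N)^2\,r_\beta(x),\qquad |f'(x)-f_0'(x)|\le C\kappa(\log N)^2\,b_\beta(x)\tag{7}$$
*simultaneously for all $x\in[0,1]$ and $\beta\in[\beta_*,2]$ satisfying*
$$f_0\in\mathcal H_\beta\big(\{t\in[0,1]:d_\beta(t,x)\le2\kappa(\log N)^2\}\big).\tag{8}$$

If $f_0\in\mathcal H_\beta([0,1])$, then (8) holds at every $x$. For fixed $\kappa$, the posterior is therefore within a factor of order $(\log N)^2$ of the lower bound in Theorem 3.1 everywhere. The pointwise posterior medians of $f(x)$ and $f'(x)$ also satisfy (7).

**Remark 3.1.** Outside the neighbourhood in (8), the curve need only be bounded. It may have jumps there, and different points may use different exponents.

**Remark 3.2.** The constant $\kappa_0$ need not be known. The choice $\kappa=\log\log N$ is valid for all large $N$ and adds that factor to (7).

## 4. Examples

In each example $\kappa$ is fixed, Conditions A–C hold and $f_0\in\mathcal H_\beta([0,1])$.

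**Dense and sparse maturities.** Put $n$ equally spaced points in $(1/2,1)$. Put the others in $[0,1/2]$, including the grid of Theorem 2.1. Then (4) gives $r_\beta\lesssim N^{-\beta/(2\beta+1)}$ on the left half and $r_\beta\lesssim n^{-\beta/(2\beta+1)}$ on the right half. Take $n\asymp N^{1/6}$, ALD errors and a smooth curve that is not cubic on the right half. NBQSS with the scaled Pareto prior is inconsistent. Under (6), the uniform error is $O((\log N)^2N^{-1/15})$.

**A gap.** Suppose the design is equally spaced outside a fixed interior gap, as in Mechanism I of the source paper. At distance $d$ from the data,
$$r_\beta(x)\lesssim\big(d+N^{-1/(2\beta+1)}\big)^\beta .$$
The exponent exceeds one because the posterior carries the estimated slope into the gap. The cells of $\mathcal P_\beta$ grow geometrically away from the edges, so the gap contains only $O(\log N)$ of them.

**Two isolated knots.** Suppose two knots at distance $s$ carry $w$ observations each, as in Mechanism II. If $ws^{2\beta}>2$, then $r_\beta\le s^\beta$ at their midpoint. This bound does not depend on the size of the surrounding gaps.

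## 5. Comments

These results give one answer to the question of where to add knots. Under (3) the choice has no effect on the posterior. Under (6), the design proposes knots with spacing of order $h_\beta(x)$, each spacing comes with its own amount of smoothing, and the responses choose the level locally.

Several questions remain. Some logarithmic loss is unavoidable in a simultaneous bound, even for regular designs (Stone, 1982), but we do not claim that the power two is sharp. We treat one covariate and exponents in $[\beta_*,2]$. We make no claim about the coverage of credible bands, and we have not studied the computation of the posterior. It would also be useful to remove the bound $B$ and the truncation of $\sigma$.

## Appendix 1. Proof of Theorem 2.1

Constants in this appendix may depend on $f_0$, $p$, $\sigma_0$ and $G$. Put
$$\varphi=(N/\eta_N)^{1/4},\qquad \epsilon_N^2=\varphi/N,$$
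so that $\varphi\ge N^{1/5}\ge\eta_N$. Let $m(y)$ be the marginal density and $m_0(y)$ the true density of the data.

*Step 1: the marginal density.* By Khoshnevisan and Shi (1998), $-\log P(\|X\|_\infty\le\epsilon)\asymp\epsilon^{-2/3}$ as $\epsilon\to0$. Together with the Cameron–Martin formula, this shows that the set
$$\{|\sigma-\sigma_0|\le N^{-1/2},\ \eta\in[\eta_N,2\eta_N],\ \|f-f_0\|_\infty\le3\epsilon_N\}$$
has prior mass at least
$$cN^{-3/2}\epsilon_N^2\exp\{-C\eta_N-C(\epsilon_N^2\eta_N)^{-1/3}\}\ge e^{-C\varphi}.$$
On this set, the mean and variance of the log-likelihood ratio are $O(1+N\epsilon_N^2)=O(\varphi)$. Jensen's and Chebyshev's inequalities, as in Lemma 8.1 of Ghosal et al. (2000), give $m/m_0\ge e^{-C_1\varphi}$ with probability tending to one.

*Step 2: the hyperparameters.* Let $K=\lceil(C_1+1)\varphi\rceil$. Choose $K$ disjoint blocks of $3w$ consecutive grid points, with $w\asymp N/K$, using one response at each point. In block $l$ define two contrasts of the responses:

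- $Y_l$ has weights $(1,-2,1)/\sqrt{6w}$ on the three thirds of the block;
- $Y_l^*$ is the second difference of its first three responses.

Both annihilate linear functions. The contribution of a curve $f$ to $Y_l$ is $\int k_lf''$. Here $k_l$ is $(6w)^{-1/2}$ times a sum of $w$ triangular functions of height $w/N$ and base $2w/N$, supported in the block. Hence $\int k_l^2\asymp N/K^4\le K$.

Let $\mathcal A_1=\{\sum_lY_l^2\le C_2K\}$. Let $\mathcal A_2$ be the event that $|Y_l^*|\ge c_2$ for at least half of the blocks. Let $\mathcal A_3$ be the event that the responses at the first and last grid points are at most $N$ in absolute value. The sum of squares of the contributions of $f_0$ to the $Y_l$ is $O(K)$. The errors have a bounded density and four moments. So for large $C_2$ and small $c_2$, the event $\mathcal A=\mathcal A_1\cap\mathcal A_2\cap\mathcal A_3$ has true probability tending to one.

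For a set $\mathcal B$ of values of $(\sigma,\eta)$, let $m_{\mathcal B}$ be the corresponding part of $m$. Let $P_{\sigma,\eta}$ be the prior predictive law with $\theta=0$. The events $\mathcal A_1$ and $\mathcal A_2$ are invariant under $\theta$, and $\mathcal A_3$ confines $\theta$ to a set of area $O(N^2)$. Thus
$$E_0\Big[1_{\mathcal A}\frac{m_{\mathcal B}}{m_0}\Big]\le CN^2\int_{\mathcal B}P_{\sigma,\eta}(\mathcal A_1\cap\mathcal A_2)\,\frac{d\sigma}\sigma\,H(d\eta).\tag{A1}$$

Put $\Delta=C_3K^4/N\asymp1/\eta_N$. Under $P_{\sigma,\eta}$ and given the errors, the $Y_l$ are independent Gaussian variables with variance at least $c\delta N/K^4$. Multiply the maximum of their joint density by the volume of the ball defining $\mathcal A_1$. For large $C_3$ this gives
$$P_{\sigma,\eta}(\mathcal A_1)\le(e^{-2}\Delta/\delta)^{K/2}.$$
So the integral in (A1) over $\{\delta>\Delta\}$ is at most $e^{-K}$.

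Next consider $\{\delta\le\Delta,\ \sigma>\sigma_1\}$, on which $\sigma\ge\sigma_*=\max\{\sigma_1,1/(2\eta\Delta)\}$. The $Y_l^*$ are independent and centred, with variance at most
$$C(\sigma^{-2}+\delta)\le C(\sigma_*/\sigma)(\sigma_1^{-2}+\Delta).$$
Chebyshev's inequality gives
$$P_{\sigma,\eta}(\mathcal A_2)\le2^K\{C(\sigma_*/\sigma)(\sigma_1^{-2}+\Delta)\}^{K/2}.$$
For a large constant $\sigma_1$ and large $N$, the integral is again at most $e^{-K}$. Since $N^2e^{C_1\varphi-K}\to0$, Step 1 yields
$$\Pi(\delta\le\Delta,\ \sigma\le\sigma_1\mid y)\to1\quad\text{in probability}.\tag{A2}$$

*Step 3: the curve on $G$.* Condition on $\sigma$, $\delta$, the curve outside $G$, and its values and slopes at the ends of $G$. Under the prior, $f=P+\sqrt\delta\,W$ on $G$. Here $P$ is the cubic Hermite interpolant and $W$ is a centred continuous Gaussian process with a fixed law.

The likelihood tilts the law of $W$ by $e^{\ell(W)}$, where $|\ell(W)|\le v\|W\|_\infty$ and $v=\sigma n_N\sqrt\delta$. Jensen's inequality gives $Ee^{\ell(W)}\ge e^{-Cv}$. Fernique's theorem gives $E\exp\{\ell(W)+c\|W\|_\infty^2\}\le Ce^{Cv^2}$ for small $c$. Hence the tilted mean of $\|W\|_\infty^2$ is $O(1+v^2)$.

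On the set in (A2), the conditional posterior mean of $\sup_G|f-P|^2$ is therefore $O(\Delta+n_N^2\Delta^2)=o(1)$. ∎

## Appendix 2. Proof of Theorem 3.1

Write $h,a,b,n,c_x$ for the quantities in (4) and (5) at $x$. Let $\phi$ be smooth, with $0\le\phi\le1$, $\phi=1$ near zero and support in $(-1/2,1/2)$. Define
$$g_1(t)=\min(a,n^{-1/2})\,\phi\Big(\frac{t-x}h\Big),\qquad g_2(t)=b\,(t-c_x)\,\phi\Big(\frac{t-x}h\Big).\tag{A3}$$
Because $b^2M(x,h)\le1$, both functions satisfy
$$|g|\le1,\qquad\sum_ig(x_i)^2\le1,\qquad|g'(s)-g'(t)|\le Cb\min(1,|s-t|/h).\tag{A4}$$
The last bound is at most $C|s-t|^{\beta-1}$. Moreover, $|g_1(x)|+|g_2(x)|\ge r_\beta(x)$ and $g_2'(x)=b$.

For a small constant $\epsilon$, the curves $0$, $\epsilon g_1$ and $\epsilon g_2$ belong to the class. The Kullback–Leibler divergence between the data laws under $0$ and $\epsilon g$ is
$$\sigma_0\sum_i\int_0^{\epsilon g(x_i)}(F_i(t)-p)\,dt\le C\epsilon^2 .$$
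By Pinsker's inequality, their total variation distance is at most $1/2$ for small $\epsilon$. Le Cam's two-point inequality gives both claims. ∎

## Appendix 3. Proof of Theorem 3.2

Throughout, $N$ is large and all exponents lie in $[\beta_*,2]$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $p,A,B,\beta_*$. They do not depend on $\kappa$ or on the design.

We first bound the error where the level is nearly constant and high enough to represent the true curve. We then compare refinements.

### Geometry of the design

**Lemma A.1.**

(a) *The function $h_\beta$ is 1-Lipschitz, $h_\beta\ge N^{-1/(2\beta)}$, and*
$$M(x,h_\beta(x))\le b_\beta(x)^{-2}\lesssim M(x,2h_\beta(x)).$$

(b) *If $\beta'\le\beta$, then $h_{\beta'}\le h_\beta$ and $\delta_{\beta'}\ge\delta_\beta$. If also $\beta-\beta'\le1/\lambda$, then $h$, $a$, $b$ and $\delta$ at the two exponents are comparable.*

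(c) *If $x\in I\in\mathcal P_\beta$, then $h_\beta(x)/22\le|I|\le h_\beta(x)/10$.*

*Proof.* (a) The window of radius $h_\beta(x)-|x-x'|$ about $x'$ lies in the window of radius $h_\beta(x)$ about $x$. This gives the Lipschitz property. The lower bound follows from $M(x,s)\le Ns^2$. The displayed inequalities follow from (4), using Condition A when $h_\beta(x)=1$.

(b) The inequality $h_{\beta'}\le h_\beta$ is immediate. We claim that $b_{\beta'}\ge b_\beta$. This is clear if the two radii agree. Otherwise, for $s\in(h_{\beta'},h_\beta]$,
$$s^{2\beta'-2}M(x,s)>1\ge b_\beta^2M(x,s),$$
and we let $s\downarrow h_{\beta'}$. Since $\delta=b^2/h$, we get $\delta_{\beta'}\ge\delta_\beta$.

If $\beta-\beta'\le1/\lambda$, then $h_\beta^{2\beta'-2}\le e\,b_\beta^2$. Hence $s=e^{-1/(2\beta_*-2)}h_\beta$ satisfies the inequality in (4) for $\beta'$. This gives the comparability.

(c) The upper bound is the definition. The parent of $I$ violates it, so $20|I|>h_\beta(x)-2|I|$. ∎

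We record some consequences.

- We have $a_\beta,b_\beta,r_\beta\ge N^{-1/2}$ and $N^{-1/2}\le\delta_\beta\le N^{1/2}$.
- The partition $\mathcal P_\beta$ has at most $22\sqrt N$ cells, each of $d_\beta$-length between $1/22$ and $1/10$.
- Adjacent cells have comparable lengths.
- Each cell of $\mathcal P_j$ contains boundedly many cells of $\mathcal P_{j+1}$, and $d_j\le d_{j+1}$.

Number the cells $I_k$ of $\mathcal P_\beta$ consecutively, omitting indices of cells that do not exist. Let $h_k,a_k,b_k$ be the values of (4) at the left endpoint $t_k$ of $I_k$. For a function $u$ that is $C^1$ on the cells concerned, define
$$S_k=\frac{\sup_{I_k}|u|}{a_k}+\frac{\sup_{I_k}|u'|}{b_k},\qquad R_k=\frac{\sup_{s,t\in I_k}|u'(s)-u'(t)|}{b_k},\qquad U_k^2=\sum_{x_i\in I_k}u(x_i)^2 .$$

**Lemma A.2.** *There is a constant $q\in(0,1)$ such that the following hold.*

(a) *For every $n\ge0$,*
$$S_k\lesssim q^n\max_{|l-k|\le n}S_l+\sum_{|l-k|\le n}q^{|l-k|}(R_l+U_l).$$

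(b) *For $x\in I_k$,*
$$\frac{|u(x)|}{r_\beta(x)}+\frac{|u'(x)|}{b_\beta(x)}\lesssim\sum_{|l-k|\le23}(S_l+U_l).$$

(c) *If $0\le\beta-\beta'\le1/\lambda$, then $r_{\beta'}\lesssim r_\beta$.*

*Proof.* (a) By iteration, it suffices to find a constant $m_0$ such that
$$S_k\le\tfrac12\max_{|l-k|\le m_0}S_l+C\sum_{|l-k|\le m_0}(R_l+U_l).\tag{A5}$$
We may then take $q=2^{-1/m_0}$. Let $W=\{t\in[0,1]:|t-t_k|<2h_k\}$. On $W$ we have $h_\beta\le3h_k$. Let $\vartheta\in(0,1)$ be a small constant.

Suppose first that $h_\beta\le\vartheta h_k$ somewhere in $W$. Let $t\in I_l$ be the nearest such point to $t_k$. At most $C/\vartheta$ cells lie between $I_k$ and $I_l$. Also $b_l\lesssim\vartheta^{\beta-1}b_k$ and $a_l\lesssim\vartheta^\beta a_k$. On the smallest interval containing $t$ and $I_k$,
$$|u'|\le b_lS_l+Cb_k\sum_iR_i,\qquad|u|\le a_lS_l+3h_k\sup|u'|,$$
where the sum runs over the cells meeting that interval. Thus $S_k\le C\vartheta^{\beta_*-1}S_l+C\sum_iR_i$. Fix $\vartheta$ so that $C\vartheta^{\beta_*-1}\le1/2$. This gives (A5).

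Otherwise $W$ meets at most $C/\vartheta$ cells. Let $o$ be the oscillation of $u'$ on $W$, and let $U^2=\sum_{x_i\in W}u(x_i)^2$. Summing over the cells that meet $W$, we have $o\lesssim b_k\sum_lR_l$ and $U\le\sum_lU_l$. For design points in $W$,
$$|u(x_i)-u(x_{i'})|\ge(|u'(t_k)|-o)_+|x_i-x_{i'}|.$$
Squaring and summing over pairs gives $(|u'(t_k)|-o)_+^2M(t_k,2h_k)\le U^2$. By Lemma A.1(a), $\sup_W|u'|\lesssim o+b_kU$.

The window contains at least $M(t_k,2h_k)/(4h_k^2)\gtrsim a_k^{-2}$ design points. So $|u(x_i)|\lesssim a_kU$ for one of them. Integrating $u'$ from that point gives (A5).

(b) Let $W$ now be the window of radius $h_\beta(x)/2$ about $x$, and define $U$ as before. It meets only cells with $|l-k|\le23$. The bounds on $|u(x)|/a_\beta(x)$ and $|u'(x)|/b_\beta(x)$ are immediate.

If $n_\beta(x)\ge1$, write $c_x=c_\beta(x)$. Take the root mean square over $x_i\in W$ of the inequality $|u(c_x)|\le|u(x_i)|+|x_i-c_x|\sup_W|u'|$. This gives
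$$|u(c_x)|\le n_\beta(x)^{-1/2}\big(U+b_\beta(x)^{-1}\sup_W|u'|\big).$$
Adding $|x-c_x|\sup_W|u'|$ proves (b).

(c) Let $u$ be one of the functions (A3) built with exponent $\beta'$. By (A4), its derivative has $(\beta-1)$-Hölder constant at most $Ch_{\beta'}(x)^{\beta'-\beta}\lesssim1$. So $R_l+U_l\lesssim1$ on all cells of $\mathcal P_\beta$. Part (a) with $n\to\infty$ and part (b) give $|u(x)|\lesssim r_\beta(x)$. Finally, $r_{\beta'}(x)\le|g_1(x)|+|g_2(x)|$. ∎

Call $I_k$ *light* if it contains at most $C_0a_k^{-2}$ design points, and *heavy* otherwise.

**Lemma A.3.** *For a suitable constant $C_0$, no three consecutive cells are heavy. If $f_0\in\mathcal H_\beta(G)$, there is a $C^1$ function $f^*$, cubic on each cell, such that*
$$\sup_{I_k}|f^*-f_0|\lesssim a_k,\qquad\sup_{I_k}|f^{*\prime}-f_0'|\lesssim b_k,\qquad\int_{I_k}\frac{(f^{*\prime\prime})^2}{\delta_\beta}+\sum_{x_i\in I_k}(f^*-f_0)(x_i)^2\lesssim1$$
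*whenever all cells $I_l$ with $|l-k|\le3$ lie in $G$.*

*Proof.* Three consecutive cells lie in the window of radius $h_\beta(x)$ about any $x$ in the middle cell. Let $c$ attain the minimum in $M(x,h_\beta(x))$. One of the two outer cells is at distance at least $h_\beta(x)/44$ from $c$. It therefore contains at most $44^2a_\beta(x)^{-2}$ design points. This proves the first claim.

On each maximal run of heavy cells, let $f^*$ be the tangent line of $f_0$ at the mean $c$ of the design points in the run. There $|f^*-f_0|(x)\lesssim b_k|x-c|$. The run lies in one window, so $\sum(x_i-c)^2\lesssim b_k^{-2}$ over the run. The bounds follow on heavy cells.

At knots that touch no heavy cell, give $f^*$ the value and slope of $f_0$. Fill the light cells by cubic Hermite interpolation. On a light cell, the endpoint values and slopes differ by $O(a_k)$ and $O(b_k)$ from those of a tangent line of $f_0$. This gives the first two bounds and $|f^{*\prime\prime}|\lesssim b_k/h_k$. The sum of squares is bounded because the cell is light. ∎

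### The posterior given the refinement

From now on $u=f-f_0$. For a set $\Lambda\subset[0,1]$, put
$$L_\Lambda(f)=\sum_{x_i\in\Lambda}\Big[\sigma\{\rho_p(\varepsilon_i-u(x_i))-\rho_p(\varepsilon_i)\}+(|f(x_i)|-B)_+^2\Big],$$
$$V_{\Omega,\Lambda}(f)=L_\Lambda(f)+\frac12\int_\Lambda\frac{f''^2}{\delta_\Omega},\qquad V_\Omega=V_{\Omega,[0,1]}.$$
Given $\Omega$ and $\sigma$, the posterior density on $\mathcal S_\Omega$ is proportional to $e^{-V_\Omega}$. The function $V_\Omega$ is convex, and it is coercive by Condition A. There are finitely many refinements and $\sigma$ has a compact range, so the posterior is proper.

**Lemma A.4.** *With probability at least $1-1/N$, for every interval $I$, every cubic polynomial $f$ and every $\sigma\in[1/A,A]$,*
$$c\sum_{x_i\in I}u(x_i)^2-C\lambda\le L_I(f)\le C\sum_{x_i\in I}u(x_i)^2+C\lambda.\tag{A6}$$

*Proof.* We have $E\{\rho_p(\varepsilon_i-z)-\rho_p(\varepsilon_i)\}=\int_0^z(F_i-p)$. By Condition B this lies between $c\min(z^2,|z|)$ and $Cz^2$. By Condition C, $(|f(x_i)|-B)_+$ lies between $(|u(x_i)|-2B)_+$ and $|u(x_i)|$. Hence $EL_I(f)\asymp|v|^2$, where $v=(u(x_i))_{x_i\in I}$.

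Write $L_I-EL_I=\sigma\xi(v)$. The $i$th summand of $\xi(v)$ ranges over an interval of length $|v_i|$. For a constant $\alpha>0$, Hoeffding's inequality gives
$$P\{|\xi(v)|>\alpha|v|^2+2\lambda/\alpha\}\le2N^{-8}e^{-2\alpha^2|v|^2}.$$
The vectors $v$ form an affine space of dimension at most four. Sum this bound over a cubic lattice of mesh $1/N$ in that space, and over the at most $N^2$ index sets. The total is at most $C_\alpha N^{-2}\le1/N$.

Rounding to the lattice moves $v$ by at most $1/N$ and changes $\xi$ by at most $2N^{-1/2}$. So $|\xi(v)|\le2\alpha|v|^2+C_\alpha\lambda$ for all $v$. A small $\alpha$ gives (A6). ∎

Fix data satisfying Lemma A.4, and fix $\sigma$. All posterior probabilities below are conditional on both. The bounds are uniform in $\sigma$, so they can be integrated over its posterior at the end.

We use a standard fact about convex potentials. If $w\ge0$ is convex on $\mathbb R^d$ and $w(0)=0$, then $w(2z)\ge2w(z)$, so $\int e^{-w/2}\le2^d\int e^{-w}$. Apply this on each coset of a $d$-dimensional subspace $\mathcal U\subset\mathcal S_\Omega$. Markov's inequality gives
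$$\Pi\Big(V_\Omega(f)-\min_{v\in\mathcal U}V_\Omega(f+v)>2d+2\tau\ \Big|\ \Omega\Big)\le e^{-\tau}.\tag{A7}$$

Let $\|f\|^2=f(0)^2+f'(0)^2+\int f''^2$. Take $\mathcal U=\mathcal S_\Omega$ and $\tau=N$ in (A7), and note that $V_\Omega(0)\lesssim N$. By (A6), with conditional probability at least $1-e^{-N}$,
$$\sum_iu(x_i)^2+\int\frac{f''^2}{\delta_\Omega}\lesssim N,\qquad\|f\|\le N^2.\tag{A8}$$
The second bound follows from the first. Indeed, $\int f''^2\lesssim N^{3/2}$, so the linear part of $f$ has sum of squares $O(N^{5/2})$ on the design. Condition A then bounds its coefficients by $O(N^{5/4})$.

For $I\in\mathcal P_j$, let $G_j(I)=\{t:d_j(t,I)<D\}$. Call the pair $(j,I)$ *smooth* if $f_0\in\mathcal H_{\beta_j}(G_j(I))$. When such a pair is fixed, we number the cells of $\mathcal P_j$ so that $I=I_0$. The quantities $S_k,R_k,U_k$ then refer to $\beta_j$ and to $u=f-f_0$.

**Lemma A.5.** *Let $(j,I_0)$ be smooth, and suppose every point of $G_j(I_0)$ has level $j$ or $j+1$ in $\Omega$. If $\kappa_0$ is large enough and $\lambda\le\tau\le N$, then with probability at least $1-Ne^{-\tau}$ given $\Omega$, (A8) holds and*
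$$S_k^2+U_k^2\lesssim\tau\qquad(|k|\le23).$$

*Proof.* The cells with $|k|\le D+3$ lie in $G_j(I_0)$. For $|k|\le D$, put
$$e_k=U_k^2+\int_{I_k}\frac{f''^2}{\delta_\Omega}.$$
Since $\delta_\Omega\asymp\delta_j$ there, the Cauchy–Schwarz inequality gives $R_k\lesssim1+\sqrt{e_k}$. On these cells $|f_0'|\le2B/|I_k|+A$, so (A8) implies $S_k\lesssim N^3$. Apply Lemma A.2(a) with $n=D/2$. For large $\kappa_0$,
$$S_l^2\lesssim1+\sum_{|k|\le D}q^{|k-l|}e_k\qquad(|l|\le D/2).\tag{A9}$$

For an integer $0\le m\le n:=\lfloor D/3\rfloor$, define an interval $\Lambda_m$ and a modified curve $f^{[m]}$ as follows. Start with the cells $|k|\le m$. On each side, add cells up to and including the next light cell, which we call a transition cell. If there is none, continue to the end of $[0,1]$. By Lemma A.3, at most three cells are added on each side. Their union with the starting cells is $\Lambda_m$.

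Let $f^{[m]}$ equal $f$ outside $\Lambda_m$, and $f^*$ on $\Lambda_m$ apart from the transition cells. On a transition cell, let it be the cubic that matches the value and slope of $f^*$ at the inner end and those of $f$ at the outer end.

On a transition cell $I_l$ we have
$$|f^{[m]}-f_0|\lesssim a_l(1+S_l),\qquad|(f^{[m]})''|\lesssim(b_l/h_l)(1+S_l).$$
This cell is light, so Lemma A.3 and (A6) give
$$L_{\Lambda_m}(f^{[m]})+\frac12\int_{\Lambda_m}\frac{((f^{[m]})'')^2}{\delta_j}\le C(m+1)\lambda+C\sum_{m<|l|\le m+3}S_l^2.\tag{A10}$$

The difference $f^{[m]}-f$ belongs to the subspace of $\mathcal S_\Omega$ vanishing outside $\Lambda_m$, which has dimension $O(m+1)$. Apply (A7) to these $n+1$ subspaces. Including the failure of (A8), the exceptional probability is at most $Ne^{-\tau}$.

Outside the exceptional set, bound $V_{\Omega,\Lambda_m}(f)$ below by (A6). Bound $V_{\Omega,\Lambda_m}(f^{[m]})$ above by (A10) and (A9), using $\delta_\Omega\ge\delta_j$. We obtain
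$$\sum_{|k|\le m}e_k\le C(m+1)\tau+C\sum_{|k|\le D}q^{||k|-m|}e_k,\qquad0\le m\le n.\tag{A11}$$

Let $0<\gamma\le\frac12\log(1/q)$ and $E=\sum_{|k|\le D}e^{-\gamma|k|}e_k$. Multiply (A11) by $e^{-\gamma m}$ and sum over $m$. The right side is at most $C\tau/\gamma^2+C'E$, with $C'$ independent of $\gamma$. Fix $\gamma\le1/(4C')$.

Now enlarge $\kappa_0$. By (A8), the terms with $|k|>n/2$ then contribute at most one to $E$. For $|k|\le n/2$,
$$\sum_{m=|k|}^ne^{-\gamma m}\ge\frac{e^{-\gamma|k|}}{2\gamma}.$$
Thus $(E-1)/(2\gamma)\le C\tau/\gamma^2+C'E$, which gives $E\lesssim\tau$. The claim follows from (A9). ∎

### Comparison of refinements

Give each $\mathcal S_\Omega$ the Lebesgue measure induced by $\|\cdot\|$. Then $\mathrm{PIN}_\Omega$ has density $c_\Omega\exp(-\frac12\int f''^2/\delta_\Omega)$. The constant $c_\Omega$ is a product with one factor for each cell. Each factor depends only on the cell and its level, and lies in $[N^{-1},N]$. Put
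$$Z(\Omega;\mathcal E)=c_\Omega\int_{\mathcal S_\Omega\cap\mathcal E}e^{-V_\Omega},\qquad Z(\Omega)=Z(\Omega;\mathcal S_\Omega).$$
The posterior probability of $\Omega$ is proportional to $N^{-\kappa|\Omega|}Z(\Omega)$.

We use two crude bounds. If $\|f\|\le N^3$ and $\|v\|\le N^{-5}$, then $|V_\Omega(f+v)-V_\Omega(f)|\le1$. A ball of radius $N^{-5}$ in dimension $d\le N$ has volume at least $N^{-6d}$.

*Step 1: superfluous cells are removed.* Call a smooth pair $(j,I)$ *superfluous* for $\Omega$ if $I\subset\Omega_{j+1}$ and $G_j(I)\cap\Omega_{j+2}=\emptyset$. Deleting $I$ from $\Omega_{j+1}$ then leaves a refinement $\Omega^-$, because $d_{j+1}\ge d_j$. We claim that
$$Z(\Omega)\le N^CZ(\Omega^-).\tag{A12}$$

The buffer condition shows that every point of $G_j(I)$ has level $j$ or $j+1$. Let $\mathcal E$ be the set of curves satisfying the conclusion of Lemma A.5 with $\tau=2\lambda$. Then $Z(\Omega)\le2Z(\Omega;\mathcal E)$.

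Let $\mathcal U$ and $\mathcal U^-$ be the subspaces of $\mathcal S_\Omega$ and $\mathcal S_{\Omega^-}$ that vanish outside $\Lambda_0$. Both have bounded dimension. Suppose $v\in\mathcal S_\Omega$ is orthogonal to $\mathcal S_{\Omega^-}$. Then $v(0)=v'(0)=0$, and $v''$ is supported in $I$ and orthogonal to linear functions. So $v$ vanishes outside $I$, and $v\in\mathcal U$. Consequently there are orthogonal decompositions
$$\mathcal S_\Omega=\mathcal T\oplus\mathcal U,\qquad\mathcal S_{\Omega^-}=\mathcal T\oplus\mathcal U^-$$
with the same $\mathcal T$.

Take $z\in\mathcal T$ such that $z+\mathcal U$ contains some $f\in\mathcal E$. The part $V_{\rm out}$ of the potential coming from outside $\Lambda_0$ is constant on this coset, and is the same for both refinements. By (A6), $V_\Omega\ge V_{\rm out}-C\lambda$ on the coset. Since $\mathcal E$ lies in the ball of radius $N^2$,
$$\int_{(z+\mathcal U)\cap\mathcal E}e^{-V_\Omega}\le N^Ce^{-V_{\rm out}}.$$

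On the other hand, $f^{[0]}\in z+\mathcal U^-$ and $\|f^{[0]}\|\le N^3$. By (A10), $V_{\Omega^-}(f^{[0]})\le V_{\rm out}+C\lambda$. Integrating over a ball of radius $N^{-5}$ about $f^{[0]}$ gives
$$\int_{z+\mathcal U^-}e^{-V_{\Omega^-}}\ge N^{-C}e^{-V_{\rm out}}.$$
Integrate over $z$ and use $c_\Omega\le N^Cc_{\Omega^-}$. This proves (A12).

There are at most $22(J+1)\sqrt N\le N$ pairs $(j,I)$, and for each pair the map $\Omega\mapsto\Omega^-$ is injective. Hence, for large $\kappa_0$,
$$\Pi(\text{some pair is superfluous})\le N^{C+1-\kappa}\le N^{-2}.\tag{A13}$$

*Step 2: a low level does not cause a large error.* Fix a smooth pair $(j,I)$, and put
$$\Gamma(f)=\sup_{x\in I}\Big\{\frac{|u(x)|}{r_{\beta_j}(x)}+\frac{|u'(x)|}{b_{\beta_j}(x)}\Big\}.$$
We claim that
$$\Pi\big(\Omega_{j+1}\cap G_j(I)=\emptyset,\ \Gamma(f)>C\kappa\lambda^2,\ \|f\|\le N^2\big)\le N^{-3}.\tag{A14}$$

Define $\Theta_0=[0,1]$ and $\Theta_i=\emptyset$ for $i>j$. For $1\le i\le j$, let $\Theta_i$ be the union of the cells of $\mathcal P_{i-1}$ that meet
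$$\{t:d_i(t,I)\le(j-i+1)(D+1)\}.$$
Every point of $\Theta_{i+1}$ is within $d_i$-distance $(j-i)(D+1)+1$ of $I$. Therefore $\Theta$ is a refinement. Each of its layers has $O(JD)$ cells, so $|\Theta|\le T:=C\kappa\lambda^3$.

Let $\Omega$ satisfy $\Omega_{j+1}\cap G_j(I)=\emptyset$, and put $\Omega_i^+=\Omega_i\cup\Theta_i$. This is a refinement with level exactly $j$ on $G_j(I)$. Lemmas A.5 and A.2(b) give a constant $C_4$ such that
$$Z(\Omega^+;\Gamma>C_4\sqrt\tau)\le Ne^{-\tau}Z(\Omega^+),\qquad\lambda\le\tau\le N.\tag{A15}$$

The two refinements differ on $O(T)$ cells. So $\mathcal S_\Omega$ has codimension $O(T)$ in $\mathcal S_{\Omega^+}$, and $c_\Omega\le N^{CT}c_{\Omega^+}$. By Lemma A.1(b), $\delta_{\Omega^+}\ge\delta_\Omega$, and hence $V_{\Omega^+}\le V_\Omega$ on $\mathcal S_\Omega$.

Let $f\in\mathcal S_\Omega$ have $\|f\|\le N^2$. Add any $v\in\mathcal S_{\Omega^+}$ that is orthogonal to $\mathcal S_\Omega$ and has $\|v\|\le N^{-5}$. This changes each of $V_{\Omega^+}$ and $\Gamma$ by at most one. Integrating over $v$ gives
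$$Z(\Omega;\Gamma>C_4\sqrt\tau+1,\ \|f\|\le N^2)\le N^{CT}Z(\Omega^+;\Gamma>C_4\sqrt\tau).$$

We have $|\Omega^+|\le|\Omega|+T$, and each $\Omega^+$ arises from at most $2^T$ refinements $\Omega$. Sum over $\Omega$ and use (A15). The probability in (A14), with threshold $C_4\sqrt\tau+1$, is then at most
$$2^TN^{(\kappa+C)T+1}e^{-\tau}.$$
Take $\tau$ to be a large constant multiple of $\kappa^2\lambda^4$. This is at most $N$ because $\kappa\le\lambda$. Claim (A14) follows.

*Step 3: conclusion.* Combine (A8), (A13) and (A14), taking a union over the at most $N$ smooth pairs. With posterior probability at least $1-1/N$, both of the following hold:

- no pair is superfluous;
- $\Gamma(f)\le C\kappa\lambda^2$ for every smooth pair $(j,I)$ with $\Omega_{j+1}\cap G_j(I)=\emptyset$.

Work on this event, and let $(x,\beta)$ satisfy (8). Let $j$ be the smallest index with $\beta_j\le\beta$, and let $I\in\mathcal P_j$ contain $x$. Since $d_j\ge d_\beta$, the pair $(j,I)$ is smooth. We show that $\Omega_{j+1}\cap G_j(I)=\emptyset$.

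If not, choose a cell $I^{(j)}\in\mathcal P_j$ that lies in $\Omega_{j+1}$ and meets $G_j(I)$. Whenever $G_i(I^{(i)})$ meets $\Omega_{i+2}$, choose a cell $I^{(i+1)}\in\mathcal P_{i+1}$ that lies in $\Omega_{i+2}$ and meets $G_i(I^{(i)})$. This process stops at some $i<J$.

Each cell is within $d_j$-distance $D+1$ of the previous one. So the final set $G_i(I^{(i)})$ lies within $d_\beta$-distance
$$(J+1)(D+1)+1\le2\kappa\lambda^2$$
of $x$. By (8) and $\beta_i\le\beta$, the pair $(i,I^{(i)})$ is smooth. It is therefore superfluous, which is a contradiction.

Thus (7) holds at $x$ with $\beta_j$ in place of $\beta$. Since $0\le\beta-\beta_j\le1/\lambda$, Lemmas A.1(b) and A.2(c) give $b_{\beta_j}\lesssim b_\beta$ and $r_{\beta_j}\lesssim r_\beta$. This proves (7). ∎
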